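# How far bordering reaches: completely positive blocks of doubly nonnegative matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every doubly nonnegative matrix of order $n$ has a completely positive principal submatrix of order at least $c\ln n$, and that this is best possible up to the absolute constant $c>0$. The block is found together with its factorization. Up to diagonal scaling, either it is diagonally dominant, or it is built by repeated bordering and has a nonnegative triangular factor. For matrices with unit diagonal we also determine the effect of adding $t$ times the all-ones matrix. If $0\le t\le\frac12\ln n$, the largest order that can be guaranteed is $e^t\ln n$, up to a factor polynomial in $1+t$.

**Key words.** Completely positive factorization, bordering, Schur complement, Ramsey-type theorem.

## 1 Introduction

A matrix is *completely positive* if it equals $F^\top F$ for some entrywise nonnegative, possibly rectangular matrix $F$; see [5] for the theory. Such a matrix is *doubly nonnegative*, that is, positive semidefinite and entrywise nonnegative. The converse holds up to order four and fails from order five on [16], and recognizing complete positivity is NP-hard [9]. Geometrically, the question is whether vectors with pairwise nonnegative inner products can be placed isometrically in a nonnegative orthant [11].

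Our notation is as follows. The cones of positive semidefinite, symmetric nonnegative and completely positive matrices are $\mathcal P$, $\mathcal N$ and $\mathcal C$. Vectors are bold columns, $\mathbf e$ is the all-ones vector, and $J=\mathbf e\mathbf e^\top$. The order $\ge$ and the operations $x_+=\max\{x,0\}$ and $x_-=(-x)_+$ act entrywise, while $\preceq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $Y_S$ for the principal submatrix of $Y$ indexed by $S$. The letters $c,C$ denote positive absolute constants.

Bomze [6], complementing Salce and Zanardo [19], builds completely positive (cp) factorizations one row and column at a time. Each step is subject to a sufficient condition, and he suggests searching for a bordering row that meets it. We ask how far such a process can be carried on an *arbitrary* doubly nonnegative matrix, and whether any other method could get further.

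For $t\ge0$, let $f(n,t)$ be the largest $k$ such that every $Y\in\mathcal P\cap\mathcal N$ of order $n$ with unit diagonal has an index set $S$ with $|S|=k$ and $Y_S+tJ\in\mathcal C$. Our main result is that, for all $n\ge2$,

$$
c\ln n\ \le\ f(n,0)\ \le\ C\ln n. \tag{1}
$$

The lower bound uses only bordering and diagonal dominance. The upper bound applies to cp factorizations of every size and shape. So, in the worst case, these two elementary tools are optimal up to a constant factor. More generally, we prove

$$
c\,(1+t)^{-5}e^t\ln n\ \le\ f(n,t)\ \le\ C\,(1+t)^5e^t\ln n
\qquad\text{for } 0\le t\le\tfrac12\ln n. \tag{2}
$$

No fixed shift therefore removes the logarithmic barrier. The constants are not optimized, and the results concern orders of growth.

Section 3 explains how to select the bordering row, and Section 4 derives the lower bound in (1). Section 5 gives a bordering criterion for Schur complements that need not be completely positive, a case raised at the end of [6]. Section 6 uses it for the lower bound in (2). Section 7 proves both upper bounds.

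## 2 Motivation and preprocessing

The known sufficient conditions for complete positivity describe special matrices. Examples are diagonal dominance [13], triangular factorizations [15], positivity of least squares solutions [19], and the entrywise conditions of [20] and [6]. We have not found the function $f$ in the literature. Two of its features follow from classical results: $f(n,0)\ge\min\{n,4\}$ by [16], and $f(n,t)=n$ for $t\ge C\ln n$ by the dual form of the rounding theorem in [17].

The question is modelled on Dvoretzky's theorem and its metric analogues [8, 4]. Our selection procedure follows the pattern of Erdős and Szekeres [10], in which each chosen index shrinks a pool of candidates. Trading the size of the pool against a geometric gain is an idea also used in [1]. The additional difficulty here is that every chosen index changes all remaining entries, through a Schur complement.

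Each $Y\in\mathcal P\cap\mathcal N$ equals $\Delta\widetilde Y\Delta$, where $\Delta$ is a nonnegative diagonal matrix and $\widetilde Y\in\mathcal P\cap\mathcal N$ has unit diagonal. A cp factor $F$ of $\widetilde Y_S$ gives the cp factor $F\Delta_S$ of $Y_S$. Hence (1) covers all doubly nonnegative matrices. From now on $Y$ is the Gram matrix of unit vectors $\mathbf w_1,\dots,\mathbf w_n\in\mathbb R^n$.

We use three ways of producing factorizations. First, if $Y_S$ is diagonally dominant, then [13]

$$
Y_S=\sum_{i<j}Y_{ij}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top+\sum_i\Big(1-\sum_{j\ne i}Y_{ij}\Big)\mathbf e_i\mathbf e_i^\top\in\mathcal C, \tag{3}
$$

where the indices range over $S$ and the $\mathbf e_i$ are the standard basis vectors. Second, the upper triangular bordering of [6] reads

$$
\begin{bmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{bmatrix}=H^\top H,
\qquad H=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf 0&G\end{bmatrix},
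\qquad\text{if } X-\mathbf x\mathbf x^\top=G^\top G. \tag{4}
$$

Third, if $z_i^2\le\sigma$ for all $i$, the vectors $\mathbf h_\pm=[1,\sqrt\sigma\,\mathbf e^\top\pm\mathbf z^\top]^\top$ are nonnegative, so

$$
\begin{bmatrix}1&\sqrt\sigma\,\mathbf e^\top\\ \sqrt\sigma\,\mathbf e&\mathbf z\mathbf z^\top+\sigma J\end{bmatrix}
=\tfrac12\big(\mathbf h_+\mathbf h_+^\top+\mathbf h_-\mathbf h_-^\top\big)\in\mathcal C. \tag{5}
$$

Sections 6 and 7 need the following standard facts [2, 7, 22].

* **(P1)** If $\mathbf u$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and $\|\mathbf q\|=1$, then $\Pr(|\mathbf q^\top\mathbf u|>\varepsilon)\le2e^{-d\varepsilon^2/2}$.
* **(P2)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. A deviation of at least $s$ from its mean, or from a median, in a prescribed direction has probability at most $e^{-s^2/2}$.
* **(P3)** A standard Gaussian $d\times k$ matrix has expected norm at most $\sqrt d+\sqrt k$. For $0<\eta\le1$, the unit sphere of $\mathbb R^d$ has an $\eta$-net of at most $(3/\eta)^d$ points.

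## 3 Selecting the bordering row

A *configuration* is a nonempty finite family $W=(\mathbf w_i)_{i\in A}$ of unit vectors whose convex hull misses the origin. Repetitions are allowed, and $|W|=|A|$. If $K$ is its Gram matrix, define $\nu=\nu(W)\ge1$ by the convex standard quadratic problem

$$
\frac1{\nu(W)}=\min\{\mathbf z^\top K\mathbf z:\ \mathbf z\ge\mathbf 0,\ \mathbf e^\top\mathbf z=1\}. \tag{6}
$$

For an optimal $\mathbf z$, put $\mathbf u=\nu\sum_i z_i\mathbf w_i$. The optimality conditions give

$$
\|\mathbf u\|^2=\nu,\qquad \mathbf u^\top\mathbf w_i\ge1\ \text{ for all } i,\qquad \mathbf u^\top\mathbf w_i=1\ \text{ if } z_i>0. \tag{7}
$$

Conversely, by the Cauchy–Schwarz inequality, any $\mathbf u'$ with ${\mathbf u'}^\top\mathbf w_i\ge1$ for all $i$ certifies $\nu(W)\le\|\mathbf u'\|^2$. Thus $\nu$ measures the width of the narrowest circular cone containing $W$. We keep track of the potential

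$$
\Phi(W)=\ln|W|-6\nu(W).
$$

There are two moves. A *restriction* passes to a subfamily. A *bordering step* chooses a pivot $\mathbf v=\mathbf w_p$ and a set $A'$ of indices for which $s_i=\mathbf v^\top\mathbf w_i$ lies in $[0,1)$. It then passes to the family $W'$ of vectors

$$
\mathbf w_i'=\frac{\mathbf w_i-s_i\mathbf v}{\sqrt{1-s_i^2}},\qquad i\in A'. \tag{8}
$$

The Gram matrix of $W'$ is the Schur complement in (4), rescaled to unit diagonal. It may have negative entries, so the argument will rely on $\nu$ alone.

### 3.1 Wide configurations

**Lemma 3.1** *If $\nu(W)\ge2$, then at least one of the following exists:*

*(a) a restriction with $\nu(W')\le\nu(W)-\frac14$ and $\Phi(W')\ge\Phi(W)$;*

*(b) a bordering step with $|W'|\ge\frac29|W|$ and $\nu(W')\le\nu(W)+5$.*

**Proof.** Average the inequalities in (7) over $i\in A$ and expand $\mathbf u$. This gives an index $p$ with $z_p>0$ such that, for $\mathbf v=\mathbf w_p$, the numbers $T_i=\nu s_i$ have average at least 1. Note that $\mathbf u^\top\mathbf v=1$. Let $A_\theta=\{i:T_i\ge\theta\}$.

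Suppose first that $|A_\theta|\ge\theta^{-3}|A|$ for some $\theta\ge\frac32$. Then $A_\theta$ is nonempty, so $s=\theta/\nu\le1$. The vector $\mathbf u'=(1-\frac s2)\mathbf u+\frac12\mathbf v$ satisfies ${\mathbf u'}^\top\mathbf w_i\ge1$ on $A_\theta$, and

$$
\|\mathbf u'\|^2=\nu-(\theta-1)+\tfrac14\big(1+s(\theta-2)\big)\le\nu-\tfrac12(\theta-1).
$$

Here we used $1+s(\theta-2)\le\max\{1,\theta-1\}\le2(\theta-1)$. So restricting to $A_\theta$ lowers $\nu$ by at least $\frac14$, and changes $\Phi$ by at least $-3\ln\theta+3(\theta-1)\ge0$. This is (a).

Otherwise,

$$
\frac1{|A|}\sum_{i\in A_{3/2}}T_i\le\frac32\Big(\frac32\Big)^{-3}+\int_{3/2}^\infty\theta^{-3}\,d\theta=\frac23.
$$

Since the average of all $T_i$ is at least 1, the set $A'=\{i:0\le T_i<\frac32\}$ has at least $\frac29|A|$ elements. On it, $0\le s_i<3/(2\nu)\le\frac34$. The vector $\mathbf u-\mathbf v$ is orthogonal to $\mathbf v$, has squared norm $\nu-1$, and satisfies

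$$
(\mathbf u-\mathbf v)^\top\mathbf w_i'\ge\frac{1-s_i}{\sqrt{1-s_i^2}}\ge\sqrt{\frac{2\nu-3}{2\nu+3}},\qquad i\in A'.
$$

Therefore

$$
\nu(W')\le(\nu-1)\frac{2\nu+3}{2\nu-3}=\nu+2+\frac3{2\nu-3}\le\nu+5,
$$

which is (b). □

### 3.2 Narrow configurations

When $\nu$ is close to 1, the vectors may cluster on many different scales, and a different choice of pivot is needed.

**Lemma 3.2** *Let $\nu(W)<2$ and $m=|W|\ge3$, and suppose that no vector occurs more than $m/2$ times. Then there is a bordering step with $|W'|\ge m/4$ and $\nu(W')\le25$.*

**Proof.** By (7), the sum of any $r$ of the vectors has squared norm at least $r^2/\nu>r^2/2$. With $r=2$, all inner products are positive. With $r=3$, the largest inner product within any triple exceeds $\frac14$.

Take three distinct indices whose vectors are not all equal. Label them $p,j,i$ so that $\sigma=\mathbf w_j^\top\mathbf w_i$ is the largest of the three inner products. For the pivot $\mathbf w_p$ we have $0<s_j,s_i\le\sigma$. Also $s_j,s_i<1$, since otherwise all three vectors would coincide. As $(1-s_j^2)(1-s_i^2)\le(1-s_js_i)^2$ and $s_js_i\le\sigma^2\le\sigma$,

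$$
{\mathbf w_j'}^\top\mathbf w_i'=\frac{\sigma-s_js_i}{\sqrt{(1-s_j^2)(1-s_i^2)}}\ge\frac{\sigma-s_js_i}{1-s_js_i}\ge\frac\sigma{1+\sigma}\ge\frac15. \tag{9}
$$

If the multiplicities of the vectors are $m_l\le m/2$, the number of triples of equal vectors is $\sum_l\binom{m_l}3\le\frac14\binom m3$. Every other triple has at least two labellings as above. This gives at least $m(m-1)(m-2)/4$ labelled triples, so some pair $(p,j)$ occurs with at least $(m-2)/4$ indices $i$. Let $A'$ consist of these indices and $j$. Then $|A'|\ge m/4$, and by (9) the vector $5\mathbf w_j'$ certifies $\nu(W')\le25$. □

## 4 Explicit factorization of a block of logarithmic order

**Proposition 4.1** *If $k$ is a positive integer and $\Phi(W)\ge150k$, then $W$ has $k$ members whose Gram matrix, suitably ordered, equals $F^\top F$ with $F$ a nonnegative upper triangular $k\times k$ matrix.*

**Proof.** Apply Lemma 3.1 or Lemma 3.2, according to the current value of $\nu$. Stop when $k$ bordering steps have been made, or when one vector makes up more than half of the current configuration.

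A restriction does not lower $\Phi$. A bordering step lowers it by at most

$$
\max\{\ln\tfrac92+30,\ \ln4+144\}<146.
$$

Hence $\Phi\ge4k$ throughout, and the current configuration always has at least $e^{4k}>4k$ members. A restriction lowers $\nu$ by at least $\frac14$, and a bordering step raises it by at most 24. So there are at most $4\nu(W)+96k$ restrictions, and the process stops.

By (8), the successive pivots $\mathbf v_1,\mathbf v_2,\dots$ are orthonormal. Also by (8), an original vector whose index survives $j$ bordering steps is a nonnegative combination of $\mathbf v_1,\dots,\mathbf v_j$ and its current version. In particular, the original vector belonging to the $j$th pivot is a nonnegative combination of $\mathbf v_1,\dots,\mathbf v_j$. Its coefficients form the $j$th column of $F$.

If the process stops after $j<k$ bordering steps, call the frequent vector $\mathbf v_{j+1}$. Use $k-j$ indices carrying it for the remaining columns, which are then supported in the first $j+1$ rows. □

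**Theorem 4.2** *Let $Y\in\mathcal P\cap\mathcal N$ have order $n$ and unit diagonal, and let $k$ be a positive integer with $250k\le\ln n$. Then there is a set $S$ of $k$ indices such that*

*(a) $Y_S$ is diagonally dominant, or*

*(b) after reordering, $Y_S=F^\top F$ with $F$ nonnegative and upper triangular.*

*In both cases $Y_S\in\mathcal C$. The set and the factorization are found by solving $O(k)$ convex problems (6) exactly, together with polynomially many real arithmetic operations, comparisons and square roots.*

**Proof.** Let $\mathbf m=\frac1n\sum_i\mathbf w_i$, so that $\|\mathbf m\|^2$ is the average entry of $Y$.

Suppose that $\|\mathbf m\|^2\le1/(4k)$. Then the average off-diagonal entry is also at most $1/(4k)$. Deleting an index with largest off-diagonal row sum does not increase this average. Do so until $2k$ indices remain. The remaining off-diagonal entries are nonnegative and sum to less than $k$. Hence at least $k$ rows have off-diagonal sum at most 1. Keeping $k$ of them gives (a), and (3) is the factorization.

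Suppose instead that $\|\mathbf m\|^2>1/(4k)$. The numbers $\mathbf m^\top\mathbf w_i/\|\mathbf m\|$ are at most 1, and their average exceeds $1/(2\sqrt k)$. So at least $n/(4\sqrt k)$ of them are at least $1/(4\sqrt k)$. The corresponding vectors form a configuration $W$ with $\nu(W)\le16k$ and

$$
\Phi(W)\ge\ln n-\ln(4\sqrt k)-96k\ge150k.
$$

Proposition 4.1 gives (b) after $O(k)$ moves.

Each move can be computed from the current Gram matrix and a solution of (6). In Lemma 3.1 it suffices to try the values $T_i$ as thresholds, and in Lemma 3.2 one inspects all triples. □

Since $f(n,0)\ge1$, we obtain $f(n,0)\ge\frac1{500}\ln n$. This is the lower bound in (1).

## 5 Schur complements with arbitrary signs

Formula (4) requires a completely positive Schur complement. The next criterion restricts only its diagonal and its spectral norm, and does not depend on the order of the matrix.

The closest earlier result is that of Ball and Prodromou [3]: every central section of $[-1,1]^n$ carries a probability measure whose second moment dominates the identity of that section. We need a version that exploits a diagonal much smaller than the norm. The proof uses the Cramér–Rao argument with a squared-cosine cutoff, the classical minimizer of Fisher information on an interval [12].

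**Theorem 5.1** *Let $b\ge2$ and $\ell>0$. Suppose that $R\in\mathcal P$ satisfies*

$$
R_{ii}\le\ell\quad\text{for all } i,\qquad \|R\|\le\ell\,\frac{e^{b^2/2}}{14b^4}.
$$

*Then, with $\sigma=\ell(b^2+3)$,*

$$
\begin{bmatrix}1&\sqrt\sigma\,\mathbf e^\top\\ \sqrt\sigma\,\mathbf e&R+\sigma J\end{bmatrix}\in\mathcal C.
$$

**Proof.** By scaling, assume $\ell=1$. Put $\tau=b+1/b$, so that $\tau^2\le b^2+3$. By (5), it suffices to show that $R$ lies in the compact convex hull of $\{\mathbf z\mathbf z^\top:\|\mathbf z\|_\infty\le\tau\}$. If it does not, there is a symmetric $B$ with

$$
\operatorname{trace}(BR)>\max_{\|\mathbf z\|_\infty\le\tau}\mathbf z^\top B\mathbf z\ge0. \tag{10}
$$

Write $R=U^\top U$. Let $V\ne\{\mathbf 0\}$ be spanned by the eigenvectors of $M=UBU^\top$ with positive eigenvalues. Let $\mathbf u_i$ be the projections of the columns of $U$ onto $V$. Then $\|\mathbf u_i\|\le1$ and $\sum_i\mathbf u_i\mathbf u_i^\top\preceq\|R\|I$. We construct a random vector $\mathbf q\in V$ such that

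$$
|\mathbf u_i^\top\mathbf q|\le\tau\ \text{ for all } i,\qquad \mathbb E(\mathbf a^\top\mathbf q)^2\ge1\ \text{ for all unit vectors } \mathbf a\in V. \tag{11}
$$

Then $\mathbf z=U^\top\mathbf q$ has $\|\mathbf z\|_\infty\le\tau$ and $\mathbb E\,\mathbf z^\top B\mathbf z=\mathbb E\,\mathbf q^\top M\mathbf q\ge\operatorname{trace}M=\operatorname{trace}(BR)$, contradicting (10).

Define

$$
\chi(x)=\begin{cases}1,&|x|\le b,\\ \cos^2\big(\frac{\pi b}2(|x|-b)\big),&b<|x|<\tau,\\ 0,&|x|\ge\tau.\end{cases}
$$

This function is even and log-concave, with a Lipschitz derivative. For $\psi=-\ln\chi$, the product $\psi''\chi$ vanishes on $|x|<b$ and equals $\pi^2b^2/2$ on $b<|x|<\tau$. With $s^2=1+b^{-2}$, let $\mathbf q$ have the density

$$
\varrho(\mathbf q)\propto e^{-\|\mathbf q\|^2/(2s^2)}\prod_i\chi(\mathbf u_i^\top\mathbf q)
$$

on $V$. The first condition in (11) clearly holds.

Fix $i$ with $\mathbf u_i\ne\mathbf 0$, and let $\xi$ be a centred Gaussian variable of variance $s^2\|\mathbf u_i\|^2$. The law of $\mathbf u_i^\top\mathbf q$ has a density of the form $\chi h$ relative to the law of $\xi$. Here $h$ is even and, being a marginal of a log-concave function, log-concave [18]. So $h$ is nonincreasing in $|x|$. Moreover,

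$$
\Pr(|\xi|\ge b)\le e^{-b^2/(2s^2)}\le e^{-(b^2-1)/2}<\tfrac14.
$$

Comparing $h$ with $h(b)$ on both sides of $|x|=b$ gives

$$
\mathbb E\,\psi''(\mathbf u_i^\top\mathbf q)\le\frac{\pi^2b^2}2\cdot\frac{\Pr(|\xi|\ge b)}{\Pr(|\xi|\le b)}\le11b^2e^{-b^2/2}.
$$

(If $h(b)=0$, the left-hand side is zero.)

Write $\varrho=e^{-\Psi}$ where $\varrho>0$, and let $\partial$ denote differentiation along a unit vector $\mathbf a\in V$. The density has a Lipschitz gradient, and its derivatives up to order two have Gaussian decay. Hence $\int\partial^2\varrho=0$ and $\int(\mathbf a^\top\mathbf q)\,\partial\varrho=-1$. The first identity yields

$$
\mathbb E(\partial\Psi)^2=\mathbb E\,\partial^2\Psi
=\frac1{s^2}+\sum_i(\mathbf u_i^\top\mathbf a)^2\,\mathbb E\,\psi''(\mathbf u_i^\top\mathbf q)
\le\frac{b^2}{b^2+1}+\frac{11}{14b^2}\le1.
$$

The second says that $\mathbb E[(\mathbf a^\top\mathbf q)\,\partial\Psi]=1$. The Cauchy–Schwarz inequality now gives the second condition in (11). □

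## 6 Towards larger blocks

The factor $e^t$ in (2) arises as a product of two factors of order about $e^{t/2}$. One is the number of directions that a random rotation can handle while retaining half of the indices. The other comes from Theorem 5.1.

We use the partition theorem of Marcus, Spielman and Srivastava [14, Corollary 1.5] in the following form. If $\|\mathbf w_i\|\le1$ and $\sum_i\mathbf w_i\mathbf w_i^\top\preceq\Lambda I$, then for every positive integer $r$ the indices can be partitioned into $r$ sets $S$, each satisfying

$$
\Big\|\sum_{i\in S}\mathbf w_i\mathbf w_i^\top\Big\|\le\big(\sqrt{\Lambda/r}+1\big)^2. \tag{12}
$$

The original assumes equality with $\Lambda I$, which can be arranged by adding short vectors.

**Theorem 6.1** *If $n\ge2$ and $0\le t\le\frac12\ln n$, then $f(n,t)\ge c\,(1+t)^{-5}e^t\ln n$.*

**Proof.** Since $f(n,t)$ is nondecreasing in $t$, Theorem 4.2 covers bounded $t$. So we may assume that $t$ is an integer exceeding a large absolute constant. Put

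$$
b^2=t-6,\qquad d=\big\lfloor\tfrac14e^{b^2/2}\big\rfloor,\qquad \gamma=\frac{16\ln t}{t\ln n}.
$$

Then $2\le d\le n$ and $t\gamma\le1$. We proceed in rounds, each of which shrinks the index set $A$ and shortens the vectors $\mathbf w_i$. Initially $A=\{1,\dots,n\}$.

*One round.* Let $P$ be the orthoprojector onto the span of $d$ leading eigenvectors of $M=|A|^{-1}\sum_{i\in A}\mathbf w_i\mathbf w_i^\top$. For integers $j\ge0$, let $\pi_j$ be the proportion of indices with

$$
j\gamma\le\|P\mathbf w_i\|^2<(j+1)\gamma.
$$

If $\pi_j\ge j^{-3}$ for some $j\ge t$, select such a class. Otherwise $\sum_{j\ge t}\pi_j\le\frac12$. In that case select a class $j<t$ with $\pi_j\ge1/(2t)$, and declare this round the last.

For a uniformly random orthonormal basis $\mathbf q_1,\dots,\mathbf q_d$ of the range of $P$, (P1) shows that a given index satisfies

$$
d\,(\mathbf q_l^\top\mathbf w_i)^2\le b^2\|P\mathbf w_i\|^2\qquad\text{for all } l
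$$

with probability at least $1-2de^{-b^2/2}\ge\frac12$. Fix a basis for which at least half of the selected class does so, and let those indices be the new set $A$.

The Gram matrix $Z$ of their projections $P\mathbf w_i$ equals $\frac1d\sum_l\mathbf z_l\mathbf z_l^\top$, where $(\mathbf z_l)_i=\sqrt d\,\mathbf q_l^\top\mathbf w_i$. So by (5),

$$
Z+b^2(j+1)\gamma J\in\mathcal C. \tag{13}
$$

Replace $\mathbf w_i$ by $\mathbf w_i-P\mathbf w_i$. This subtracts $Z$ from the Gram matrix and lowers each squared norm by at least $j\gamma$.

*Bookkeeping.* Summed over all rounds, $\gamma\sum j\le1$. Thus the process stops after at most $1/(t\gamma)+1$ rounds. Put $\alpha=1-\gamma\sum j$, so that the final vectors satisfy $\|\mathbf w_i\|^2\le\alpha$. The coefficients of $J$ in (13) add up to at most

$$
b^2(1-\alpha)+b^2\gamma\Big(\frac1{t\gamma}+1\Big)\le b^2(1-\alpha)+2. \tag{14}
$$

Each round before the last lowers $\ln|A|$ by at most $\ln(2j^3)\le4j(\ln t)/t$. These losses total at most $\frac14\ln n$. The last round keeps a proportion of at least $1/(4t)$. So the final set has $|A|\ge n^{3/4}/(4t)$.

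In the last round,

$$
\operatorname{trace}(PM)\le\gamma\Big(t+\sum_{j\ge t}(j+1)j^{-3}\Big)\le2t\gamma.
$$

All eigenvalues of $M$ beyond the first $d$ are therefore at most $2t\gamma/d$. Accounting for the proportion kept, the final vectors satisfy

$$
\frac1{|A|}\sum_{i\in A}\mathbf w_i\mathbf w_i^\top\preceq\mu I,\qquad \mu=\frac{8t^2\gamma}d.
$$

*The remainder.* Put $\lambda=e^{b^2/2}/(14t^3)\ge4$ and $k=\lfloor\lambda/(8\mu)\rfloor$. Substituting the parameters gives

$$
c\,\frac{e^t\ln n}{t^4\ln t}\le k\le e^t\ln n\le\sqrt n\ln n\le|A|.
$$

Apply (12) with $\Lambda=\mu|A|$ and $r=\lfloor|A|/k\rfloor\ge|A|/(2k)$. Take a set $S$ of $k$ indices from a largest part. The Gram matrix $R$ of the corresponding final vectors satisfies

$$
\|R\|\le(\sqrt{2\mu k}+1)^2\le4\mu k+2\le\lambda.
$$

Theorem 5.1 applies with $\ell=\alpha+1/t$. Since $\ell(b^2+3)\le b^2\alpha+4$, it gives $R+(b^2\alpha+4)J\in\mathcal C$. Add the matrices (13), restricted to $S$. By (14) and $b^2+6=t$, we conclude that $Y_S+tJ\in\mathcal C$. □

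Unlike Theorem 4.2, this is an existence statement; we claim no efficient algorithm for it.

## 7 Matrices without larger blocks

The examples are random. The first step below is a coarse version of the capacity bound for the spherical perceptron; compare [21]. The second step makes the failure probability small enough to exclude all principal blocks at once, whatever the number of rows in a factorization.

**Theorem 7.1** *For all $n\ge2$ and $t\ge0$, we have $f(n,t)\le C(1+t)^5e^t\ln n$.*

**Proof.** Let $\varepsilon=1/(1+t)$, $\kappa=\sqrt{t+3}$ and $p=\mathbb E(\xi-\kappa)_+^2$, where $\xi$ is standard Gaussian. Integrating over $[\kappa+1/\kappa,\kappa+2/\kappa]$ for the lower bound, and using $\mathbb E\xi^4=3$ for the upper bound, we get

$$
c\,\kappa^{-3}e^{-\kappa^2/2}\le p\le3\kappa^{-2}.
$$

With a sufficiently large absolute constant $C_1$, put

$$
d=\lceil C_1\kappa^2p^{-1}\ln n\rceil,\qquad k=\lceil C_1\kappa^2p^{-1}d\rceil.
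$$

Then $d\le k\le C(1+t)^5e^t\ln n$ and $d\varepsilon^2\ge\frac13C_1\ln n$. We show $f(n,t)<k$, and may assume $k\le n$.

*Step 1: one row.* Let $G$ be a standard Gaussian $d\times k$ matrix. We claim that, with probability at least $\frac12$,

$$
h(\mathbf q):=\|(G^\top\mathbf q+\kappa\mathbf e)_-\|\ge\tfrac14\sqrt{kp}\qquad\text{for all unit vectors } \mathbf q. \tag{15}
$$

For fixed $\mathbf q$, we have $\mathbb E\,h(\mathbf q)^2=kp$. By (P2), $\mathbb E\,h(\mathbf q)\ge\sqrt{kp-1}\ge\frac34\sqrt{kp}$, and hence

$$
\Pr\big(h(\mathbf q)\le\tfrac12\sqrt{kp}\big)\le e^{-kp/32}.
$$

Take a net of mesh $\sqrt p/12$ with at most $(36/\sqrt p)^d\le e^{C\kappa^2d}$ points. Since $kp\ge C_1\kappa^2d$, we have $h\ge\frac12\sqrt{kp}$ on the whole net with probability at least $\frac34$. By (P2) and (P3), also $\|G\|\le3\sqrt k$ with probability at least $\frac34$. As $h$ is $\|G\|$-Lipschitz, these two events imply (15).

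*Step 2: all rows.* Define

$$
D(G)=\inf\|(QG+\mathbf y\mathbf e^\top)_-\|_F.
$$

The infimum runs over all $r\ge d$, all $r\times d$ matrices $Q$ with $Q^\top Q=I$, and all $\mathbf y\in\mathbb R^r_+$ with $\|\mathbf y\|^2\le(t+2)d$. Each function in the infimum is 1-Lipschitz in $G$ for the Frobenius norm, and therefore so is $D$.

Let $\mathbf q_j^\top$ be the rows of such a $Q$, so that $\sum_j\|\mathbf q_j\|^2=d$. The rows with $y_j>\kappa\|\mathbf q_j\|$ contribute at most $(t+2)d/(t+3)$ to this sum. The others thus contribute at least $d/\kappa^2$. For each of these others, (15) implies

$$
\|(G^\top\mathbf q_j+y_j\mathbf e)_-\|^2\ge\tfrac1{16}kp\,\|\mathbf q_j\|^2.
$$

So $D(G)^2\ge dkp/(16\kappa^2)$ with probability at least $\frac12$. By (P2) for a median,

$$
\Pr\big(D(G)=0\big)\le\exp\Big(-\frac{dkp}{32\kappa^2}\Big)\le n^{-2k}. \tag{16}
$$

*Step 3: the matrix.* Let $\mathbf g_1,\dots,\mathbf g_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $\mathbf u_i=\mathbf g_i/\|\mathbf g_i\|$. Consider three properties:

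1. $|\mathbf u_i^\top\mathbf u_j|\le\varepsilon$ for all $i\ne j$;
2. $\|\mathbf g_i\|^2\le(1+\varepsilon)d$ for all $i$;
3. $D(G_S)>0$ for every $k$-set $S$, where $G_S$ has the columns $\mathbf g_i$, $i\in S$.

By (P1), (P2) and (16), they fail with probabilities at most $n^2e^{-d\varepsilon^2/2}$, $ne^{-d\varepsilon^2/18}$ and $n^{-k}$, respectively. Each of these is at most $\frac14$. Fix an outcome with all three properties, and set

$$
Y_{ij}=\frac{\mathbf u_i^\top\mathbf u_j+\varepsilon}{1+\varepsilon}.
$$

This matrix is doubly nonnegative with unit diagonal.

Suppose that $Y_S+tJ\in\mathcal C$ for some $k$-set $S$. The matrix $(1+\varepsilon)(Y_S+tJ)$ is the Gram matrix of the vectors $[\sqrt{t+1},\mathbf u_i^\top]^\top$, $i\in S$. Take a cp factor of it, padded with zero rows so that it has $r\ge d+1$ rows. Equal Gram matrices give a linear isometry $[\mathbf y_0\,|\,Q]:\mathbb R^{d+1}\to\mathbb R^r$ that maps these vectors to the columns of the factor. Hence

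$$
\sqrt{t+1}\,\mathbf y_0+Q\mathbf u_i\ge\mathbf 0,\qquad i\in S.
$$

Multiply by $\|\mathbf g_i\|$ and use property 2, together with $(t+1)(1+\varepsilon)=t+2$. This gives $Q\mathbf g_i+\mathbf y\ge\mathbf 0$ for $\mathbf y=\sqrt{(t+2)d}\,(\mathbf y_0)_+$. So $D(G_S)=0$, contradicting property 3. □

Theorems 4.2, 6.1 and 7.1 together prove (1) and (2).

They also settle the corresponding partition problem. Remove blocks by Theorem 4.2 until fewer than $\sqrt n$ indices remain, and treat those as singletons. This splits the indices of any doubly nonnegative matrix into $O(n/\ln n)$ sets with completely positive diagonal blocks. By Theorem 7.1, some matrices need $cn/\ln n$ sets.

Two questions remain open. We do not know whether $f(n,0)/\ln n$ converges. We also do not know how large a block can be guaranteed by triangular factors alone, without the diagonally dominant alternative in Theorem 4.2.
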